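# Distributed Online Optimization with Long-Term Constraints: The Price of Few Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuan, Proutiere and Shi gave a distributed algorithm for online convex optimization with long-term constraints. Its regret and cumulative absolute constraint violation scale as $T^{\alpha}$ and $T^{1-\alpha/2}$, for $\alpha\in[1/2,1)$, and its step size is fixed in advance. We determine what this costs and what each change of step size gains. Among gradient-type algorithms with regret of order $R$ whose step sizes occupy $k$ scales, the optimal dimension-free violation is
$$\Theta\Big(\sqrt{T\,k\big((T/R)^{1/k}-1\big)}\Big).$$
The lower bound allows any network, any dual update, and any feasibility correction built from past constraint gradients. For $k=1$, it shows that the known trade-off is optimal. At regret $O(\sqrt T)$, one change of step size lowers the optimal violation from $T^{3/4}$ to $T^{5/8}$, $k-1$ changes lower it to $T^{1/2+1/(4k)}$, and unlimited changes lower it to $\sqrt{T\log T}$. The matching algorithm runs on time-varying directed graphs and adds one bit to each message. Under one-point bandit feedback, a similar hierarchy holds in dimension three, with violation $T^{1/2+1/(8k)}$ at regret $O(T^{3/4})$.

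## 1 Introduction

Long-term constraints were introduced in online convex optimization (OCO) to avoid expensive projections [2]. The learner may leave the feasible set, and is judged by its regret and its accumulated violation. Yuan, Proutiere and Shi [1] carried this approach over to networks. Their algorithm, DOCO-LTC, uses a preset step size and computes its multipliers locally in closed form, so that no dual information is exchanged. At regret $O(\sqrt T)$, its violation is $O(T^{3/4})$.

The exponent $3/4$ recurs in algorithms with quite different dual updates [2–5]. A centralized algorithm with violation $O(\sqrt T\log T)$ is now known [6], but it adapts its step size in every round. Such adaptation is costly in a network. Units with different step sizes give different weights to their losses, so a change of step size calls for network-wide agreement. This paper asks whether a better dual update could replace these agreements, and how much each agreement is worth.

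### 1.1 Distributed Online Convex Optimization (DOCO) Framework

We use the framework of [1]. There are $N$ units, linked at time $t$ by a directed graph $\mathcal G_t$. The feasible set is $\mathcal X=\{x\in\mathbb R^d: c_s(x)\le 0,\ s=1,\dots,p\}$. It lies in the unit ball $\mathcal B$.

**Optimization process.** At time $t$, unit $i$ commits to $x_i(t)\in\mathcal B$. An adversary who knows the past then picks convex losses $\ell_{i,t}$. Each unit receives feedback on its own loss and communicates with its neighbors. Against a deterministic algorithm, this adversary is equivalent to one that fixes all losses in advance.

**Regret and cumulative absolute constraint violation.** Performance is measured by
$$\mathsf{SReg}(T)=\max_i\max_{x\in\mathcal X}\sum_{t=1}^T\sum_{j=1}^N\big[\ell_{j,t}(x_i(t))-\ell_{j,t}(x)\big],\qquad \mathsf{CACV}(T)=\sum_{t=1}^T\sum_{i=1}^N\sum_{s=1}^p[c_s(x_i(t))]_+ .$$

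**Step-size scales.** The *step size* is the coefficient of the loss gradient in the update. A *scale* is an interval $[b,2b]$ with $b>0$. A run *uses at most $k$ scales* if the positive step sizes of all units at times $t>T/2$ can be covered by $k$ scales. Constant step sizes and the schedules $\beta_0t^{-\alpha}$, $\alpha\in[0,1]$, use one scale. A common step size that is changed $k-1$ times, at data-dependent times and to data-dependent values, uses at most $k$.

### 1.2 Main Results

For $X>1$, define
$$\Lambda_k(X)=k\,(X^{1/k}-1),\qquad \Lambda_\infty(X)=\ln X .$$

**Full-information feedback.** Every gradient-type algorithm (Definition 1) with regret at most $NR$, at most $k$ scales and one batch of constraint queries per time-step has worst-case violation $\Omega\big(N\sqrt{T\Lambda_k(T/R)}\big)$. A variant of DOCO-LTC attains this rate, uniformly in $k$ and $R$. For a fixed network and $R$ of order $\sqrt T$, the optimal violation is as follows.

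| Scales | $1$ | $2$ | $3$ | fixed $k$ | $\ln T$ or more |
|---|---|---|---|---|---|
| Violation | $T^{3/4}$ | $T^{5/8}$ | $T^{7/12}$ | $T^{1/2+1/(4k)}$ | $\sqrt{T\log T}$ |

**Bandit feedback.** Consider algorithms of the form used in [1], with arbitrary multipliers and $k$ preset scales. For fixed $k$ and regret of order $T^\alpha$, $\alpha\in[3/4,1)$, the optimal violation is $\Theta(T^{1/2+(1-\alpha)/(2k)})$. The lower bound holds in dimension three. The case $k=1$ is the rate $T^{1-\alpha/2}$ of [1, Theorem 3].

The lower bounds concern the stated classes of algorithms. Some restriction is unavoidable, since exact projection onto $\mathcal X$ gives zero violation.

### 1.3 Related Work

Violation $O(T^{3/4})$ at regret $O(\sqrt T)$ was obtained in [2] and extended to a trade-off curve in [3]. The same curve was established without cancellation across rounds in [4], on networks in [1], and on networks with time-varying constraints in [5]. To our knowledge, it is the best published guarantee for distributed gradient methods with convex losses and no Slater-type condition. Smaller violations are known under such conditions [8, 9], or when each round solves a convex program involving the constraints [10, 11].

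The closest upper bound is that of Sinha and Vaze [6], extended in [7]. They combine an exponential potential with AdaGrad step sizes. The principle behind our algorithm is implicit in their analysis: violation produces negative regret, which pays for a smaller step size. Our update between changes is that of [1, 4]. Geometric grids are familiar from other problems of limited adaptivity, such as batched bandits [16].

The lower bounds we know of concern other models or single algorithms. For adversarially varying constraints, [6] gives an $\Omega(\sqrt T)$ bound, and [11, 12] give lower bounds for two specific algorithms. For noisy constraint values, [13] gives an $\Omega(\sqrt{T\log T})$ bound. None of these explains the exponent $3/4$ or its dependence on step sizes. Our hard constraint in Theorem 1 is the classical maximum-of-coordinates function under a linear-span condition [14], smoothed in the spirit of [15]. The new ingredient is the sequence of losses, which exploits gaps among the step sizes.

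**Notation and Terminology.** We write $\|\cdot\|$ for the Euclidean norm, $[x]_j$ for a coordinate, $e_j$ for a basis vector and $\mathbf 1$ for the all-ones vector. The projection onto $\mathcal B$ is $\Pi_{\mathcal B}$, and $[a]_+=\max\{a,0\}$. A bar denotes an average over units, as in $\bar x(t)=\frac1N\sum_ix_i(t)$. For a nondifferentiable function, $\nabla$ denotes a fixed selection of subgradients.

## 2 Full-Information Feedback

We adopt the assumptions of [1], rescaled so that the radius and the gradient bound equal one.

**Assumption 1.** $\emptyset\ne\mathcal X\subseteq\mathcal B$.

**Assumption 2.** All $\ell_{i,t}$ and $c_s$ are convex, and their gradients have norm at most $1$ on $\mathcal B$.

**Assumption 3.** For some integer $B\ge1$ and all $r\ge0$, the union of $\mathcal G_{rB+1},\dots,\mathcal G_{(r+1)B}$ is strongly connected.

**Assumption 4.** The weight matrices $A(t)$ are doubly stochastic. The entry $[A(t)]_{ij}$ is at least $\zeta>0$ if $i=j$ or $(j,i)$ is an edge of $\mathcal G_t$, and is zero otherwise.

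**Definition 1.** A *gradient-type algorithm with $q$ batches* starts from $x_i(1)=0$ and obeys the following rules in each time-step $t$.

1. It evaluates the constraints and their gradients in at most $q$ successive batches. A batch is any finite set of points of $\mathcal B$ in the span of the loss and constraint gradients previously obtained by all units.
2. Each unit fixes a step size $\beta_i(t)\ge0$, visible to the adversary, before the losses $\ell_{i,t}$ are chosen.
3. The next decisions lie in $\mathcal B$ and satisfy
$$x_i(t+1)=\sum_j[P(t)]_{ij}\,x_j(t)-\sum_j[Q(t)]_{ij}\,\beta_j(t)\nabla\ell_{j,t}(x_j(t))+h_i(t).\tag{1}$$
Here $h_i(t)$ is any linear combination of the constraint gradients obtained so far by all units. The matrices $P(t)$ and $Q(t)$ are nonnegative, have row and column sums at most $1$, and satisfy $Q(t)\mathbf 1\ge P(t)\mathbf 1$.

There is no limit on memory, computation or side communication. The matrices and the corrections $h_i(t)$ may be chosen after the losses are seen.

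Projection onto $\mathcal B$ multiplies the vector of unit $i$ by some $\kappa_i\in(0,1]$. Hence DOCO-LTC is the case $P=Q=\mathrm{diag}(\kappa)A(t)$. Algorithm 1 of [5], run on $\mathcal B$ from the origin, has the same $P$ and $Q=\mathrm{diag}(\kappa)$. Both have $q=1$. The definition also allows consensus on dual variables, Polyak feasibility steps, projection onto all past linearizations of the constraints, and restarts from the origin.

**Theorem 1 (Lower bound with full-information feedback).** *Let $1\le R\le2^{-14}T$, $q\ge1$, $k\in\{1,2,\dots\}\cup\{\infty\}$ and $d=(q+2)T$. There is a single differentiable constraint, satisfying Assumptions 1–2 and with $0\in\mathcal X$, for which the following holds. Against any gradient-type algorithm with $q$ batches, an adversary using linear losses with unit gradients ensures that every run with at most $k$ scales satisfies*
$$\mathsf{SReg}(T)>NR\qquad\text{or}\qquad \mathsf{CACV}(T)\ge2^{-31}N\sqrt{\frac{T\,\Lambda_k(T/R)}{q}} .$$

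The statement holds run by run, so it also applies to randomized algorithms with high-probability guarantees. We have not optimized the constants.

For $k=q=1$ and $R=O(T^\alpha)$, the bound is $\Omega(NT^{1-\alpha/2})$. Thus no dual update improves the trade-off of [1, Theorem 1] on $\alpha\in[1/2,1)$ while the step size stays on one scale.

**Remark 1.** Each loss gradient in the proof has norm one and is orthogonal to all constraint gradients computed before it is revealed. A step size that depends on the current loss gradient only through its norm and these inner products is therefore known in advance. So the theorem also covers the AdaGrad rules of [6, 7].

The idea of the proof is as follows. An algorithm with few scales leaves a wide gap among its step sizes. The adversary uses a weak force tuned to this gap. Steps below the gap are too small to follow a feasible direction, which costs regret. Steps above the gap enter the infeasible region faster than the constraint gradients can correct. A third component of the loss penalizes shrinking toward the origin.

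We now give the matching algorithm. Time is divided into *frames* of $NB$ steps. Write $g_i(t)=\nabla\ell_{i,t}(x_i(t))$ and
$$\varphi_i(t)=\frac1p\sum_{s=1}^p[c_s(x_i(t))]_+^2 .$$

> **Algorithm 1: DOCO-LTC with $k$ levels**
>
> **Input:** $R$ and $k$. Replace $k$ by $\min\{k,\lceil\ln(T/R)\rceil\}$. Set $\rho=(T/R)^{1/k}$, $b_l=1/(R\rho^{\,l-1})$ and $H=16N\rho$.
>
> **Initialize:** $x_i(1)=0$, level $l=1$, counter $S_i=0$.
>
> For $t=1,\dots,T$, each unit $i$ does the following.
>
> 1. If $t$ starts a frame, set the flag to $1$ if $l<k$ and $S_i\ge H$, and to $0$ otherwise.
> 2. Commit to $x_i(t)$, add $\varphi_i(t)$ to $S_i$, and compute
> $$y_i(t)=x_i(t)-b_l\,g_i(t)-\frac1{2p}\sum_{s=1}^p[c_s(x_i(t))]_+\nabla c_s(x_i(t)).$$
> 3. Send $y_i(t)$ and the flag. Set $x_i(t+1)=\Pi_{\mathcal B}\big(\sum_j[A(t)]_{ij}y_j(t)\big)$. Set the flag to $1$ if any received flag is $1$.
> 4. If $t$ ends a frame and the flag is $1$, increase $l$ by one and reset $S_i$ to $0$.

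**Theorem 2 (Upper bound with full-information feedback).** *Let Assumptions 1–4 hold, let $\tau=20N^3B/\zeta$, and let $(1+\tau)\sqrt T\le R\le T/3$. Algorithm 1 is gradient-type with $q=1$, uses at most $k$ step sizes, and satisfies*
$$\mathsf{SReg}(T)\le3NR\qquad\text{and}\qquad\mathsf{CACV}(T)\le17\,p\,N^{3/2}\sqrt{T\,\Lambda_k(T/R)} .$$
*If the units also forward their counters, $N^{3/2}$ can be replaced by $N$.*

For $X\ge3$ we have $\Lambda_k(3X)=3^{1/k}\Lambda_k(X)+\Lambda_k(3)\le4\Lambda_k(X)$, so the factor $3$ in the regret affects only constants. Theorems 1 and 2 therefore match on their common range of $R$. With $p=1$ and forwarded counters, they match up to absolute constants.

**Communication cost vs. violation.** Algorithm 1 adds one bit to each message, and this bit is nonzero in at most $k-1$ frames. At regret $O(\sqrt T)$, a single such frame gives violation $O(T^{5/8})$. By Theorem 1, a gradient-type algorithm with one scale needs $\Omega(T^{1/4})$ successive batches of constraint queries per time-step to do as well.

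## 3 One-Point Bandit Feedback

As in [1], unit $i$ now observes one value of its loss near $x_i(t)$, and performance is measured at $x_i(t)$. After the losses are chosen, the unit draws an independent uniform vector $u_i(t)$ on the unit sphere. It then forms the estimator of [17],
$$\tilde g_i(t)=\frac d\varepsilon\,\ell_{i,t}\big(x_i(t)+\varepsilon u_i(t)\big)\,u_i(t),\qquad 0<\varepsilon\le1 .$$
We define $\mathsf{E\text{-}CACV}(T)=\mathbb E[\mathsf{CACV}(T)]$ and
$$\mathsf{E\text{-}SReg}(T)=\max_i\sup_{x\in\mathcal X}\mathbb E\sum_{t,j}\big[\ell_{j,t}(x_i(t))-\ell_{j,t}(x)\big].$$
To avoid shrinking the domain, we assume that the losses are well behaved on a larger ball.

**Assumption 5.** On $2\mathcal B$, the losses are convex, $1$-Lipschitz and bounded by $C$ in absolute value.

The lower bound concerns algorithms for one constraint $c$ that start at the origin and update by
$$x_i(t+1)=\Pi_{\mathcal B}\Big(\sum_j[A(t)]_{ij}\big[x_j(t)-\beta_j(t)\tilde g_j(t)-\lambda_j(t)\nabla c(x_j(t))\big]\Big).\tag{2}$$
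Step sizes obey rule 2 of Definition 1. The multipliers $\lambda_j(t)\in\mathbb R$ may depend arbitrarily on the past and present. The algorithm has *$k$ preset scales* if its positive step sizes at times $t>T/2$ lie in $k$ scales that are fixed before the constraint and the losses are chosen.

**Theorem 3 (Lower bound with bandit feedback).** *Let $d=3$, $A(t)=\frac1N\mathbf 1\mathbf 1^{\mathsf T}$, $R\ge\sqrt T$ and $(T/R)^{1/k}\ge2^{14}$. For every algorithm of the form (2) with $k$ preset scales, there are a nonsmooth constraint and an adaptive adversary with affine losses, satisfying Assumptions 1, 2 and 5 with $C=3$, such that*
$$\mathsf{E\text{-}SReg}(T)>NR\qquad\text{or}\qquad\mathsf{E\text{-}CACV}(T)\ge2^{-17}N\sqrt{T\,(T/R)^{1/k}} .$$
*The same holds if exact gradients replace the estimators.*

The last sentence shows that, for updates of the form (2), the polynomial rates of Section 2 already occur in dimension three.

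**Theorem 4 (Upper bound with bandit feedback).** *Let Assumptions 1–5 hold, and let $\max\{2\tau\sqrt T,\sqrt{2Cd}\,T^{3/4}\}\le R\le T/3$. Algorithm 1, with $\tilde g_i(t)$ in place of $g_i(t)$ and with $\varepsilon=R/T$, satisfies*
$$\mathsf{E\text{-}SReg}(T)\le5NR\qquad\text{and}\qquad\mathsf{E\text{-}CACV}(T)\le17\,p\,N^{3/2}\sqrt{T\,\Lambda_k(T/R)}$$
*against every adaptive adversary.*

For fixed $k$, Theorems 3 and 4 match in $T$ and $R$. At regret of order $T^{3/4}$, the violation $T^{5/8}$ of [1] is optimal with one scale. It drops to $T^{9/16}$ with two scales, and to $O(\sqrt{T\log T})$ with logarithmically many. We do not claim that the regret $T^{3/4}$ is itself optimal.

## 4 Conclusions

For gradient-type algorithms with convex losses, the number of step-size scales determines the trade-off between regret and violation. The trade-off of [1] is optimal with one scale, whatever is done with the dual variables. Each further scale improves the exponent by an explicit amount and can be coordinated with one bit per message. We have not treated strongly convex losses, or optimized the network constant $\tau$ in the smallest admissible regret.

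## Appendix A. Proof of Theorem 1

### A.1 The construction

Let $X=T/R$ and $J=\{1,\dots,qT\}$. Call the other $2T$ coordinates *free*. With $\delta=2^{-12}(qT)^{-2}$, define
$$c(x)=\max_{\mu\in\mathbb R_+^J,\ \sum_j\mu_j\le1}\Big\{\sum_{j\in J}\mu_j([x]_j-j\delta)-\frac\delta2\|\mu\|^2\Big\}+[\|x\|-1]_+^2 .$$

**Parameters.** If $k<\infty$ and $X^{1/k}\ge2^{28}$, set $m=2k$ and $K=\lfloor2^{-28}X^{1/k}\rfloor$. Otherwise set $m=\lfloor(\log_2X)/14\rfloor$ and $K=1$. In both cases, with the convention $1^\infty=1$,
$$2^{14m}K^k\le X\qquad\text{and}\qquad mK\ge2^{-34}\Lambda_k(X).\tag{3}$$
For the second inequality, the first case has $mK\ge2^{-28}kX^{1/k}$. The second case has $m\ge(\ln X)/20$ and $\Lambda_k(X)\le X^{1/k}\ln X\le2^{28}\ln X$.

Set
$$L=\lfloor T/(2mK)\rfloor,\qquad n=KL,\qquad M=2qL .$$
By (3) and $X\le T$, we have $L\ge2$ and $T/(4m)\le n\le T/(2m)$.

Divide the last $mn$ time-steps, all of which exceed $T/2$, into $m$ *trials* of length $n$. Divide each trial into $K$ *epochs* of length $L$. Assign disjoint sets of coordinates as follows:

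- each epoch gets a *block* of $M$ consecutive indices of $J$;
- each trial gets two free coordinates $u$ and $v$;
- each time-step $t$ gets one free coordinate $f(t)$.

This is possible because $mKM\le qT$ and $2m\le T$. An index of $J$ is *exposed* once some computed constraint gradient is nonzero there.

**Losses.** The losses are $\ell_{i,t}(x)=g_i(t)^{\mathsf T}x$. Before the first trial, the adversary is *idle*, meaning that $g_i(t)=e_{f(t)}$.

Each trial has a *budget* $F$, specified below, and a force $\gamma=F/n$. At time $t$ of the trial, let $U(t)$ be the set of indices of the current block that are unexposed when the losses are chosen. Define the indicators
$$s_i(t)=\mathbb 1\{\beta_i(t)\le1/(4F)\},\qquad\chi(t)=\mathbb 1\{[\bar x(t)]_v\le1/4\}.$$
The adversary plays
$$g_i(t)=-\gamma\Big(\frac1{\sqrt M}\sum_{j\in U(t)}e_j+s_i(t)\,e_u+\chi(t)\,e_v\Big)+a_i(t)\,e_{f(t)},\tag{4}$$
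where $a_i(t)\ge0$ is chosen so that $\|g_i(t)\|=1$.

Let $j^*$ be the last index of the current block. Put $z_i(t)=\sqrt M\,[x_i(t)]_{j^*}$, and let $Z$ be the sum of $\bar z(t)$ over the trial.

**Budgets.** A trial is *spoiled* if some step size during it lies in the open interval $\big(\frac1{4F},\frac K{4F}\big)$. Otherwise it is *clean*. The first budget is $2^{11}R$. The budget is multiplied by $2^{11}$ after a clean trial, and by $2^{11}K$ after a spoiled one.

The adversary becomes idle for good after either of two events: a clean trial with $Z\le2^{-10}n$, or the $(k+1)$-th spoiled trial. By (3), every trial that is played has
$$F\le2^{11m}K^kR\le T/8^m\le T/(8m)\le n/2 .$$
Thus $\gamma\le1/2$, and $a_i(t)$ in (4) exists.

### A.2 Key lemmas

**Lemma 1 (The constraint).** *The function $c$ is differentiable and satisfies Assumptions 1–2. For $x\in\mathcal B$:*

1. *if $x$ vanishes on $J$, then $x\in\mathcal X$;*
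2. *$c(x)\ge[x]_j-2^{-11}/\sqrt M$ for every $j\in J$;*
3. *$\nabla c(x)$ is supported on $J$, and it vanishes at $j\in J$ if $[x]_j=0$ or if $[x]_j=[x]_{j'}$ for some $j'<j$.*

*Proof.* The maximized function is strongly concave in $\mu$. So the first term of $c$ is convex and differentiable, and its gradient is the unique maximizer $\mu$, which has norm at most $1$. This term is nonnegative. The second term is positive outside $\mathcal B$, and vanishes together with its gradient on $\mathcal B$. Hence $\mathcal X\subseteq\mathcal B$.

In part 1, the maximizer is $\mu=0$. For part 2, take $\mu=e_j$ and use $(j+\frac12)\delta\le2^{-11}/(qT)\le2^{-11}/\sqrt M$.

For part 3, the optimality conditions give $\mu_j=[([x]_j-j\delta-\nu)/\delta]_+$ for some $\nu\ge0$. This is zero if $[x]_j=0$. If $[x]_j=[x]_{j'}$ with $j'<j$ and $\mu_j>0$, then $\mu_{j'}\ge\mu_j+1>1$, which is impossible. $\square$

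**Lemma 2 (A hidden coordinate).** *The last index of each block stays unexposed until the end of its epoch. During the epoch, $[x_i(t)]_j=[x_i(t)]_{j^*}$ for all $j\in U(t)$.*

*Proof.* Constraint gradients vanish on unexposed indices by definition. Each loss gradient is constant on the unexposed part of each block, by (4) and because that part only shrinks. It is zero on blocks whose epoch has not begun. Query points and decisions are linear combinations of earlier gradients, so they too are constant on the unexposed part of each block.

By Lemma 1(3) and induction over batches, no index of a block is exposed before its epoch. Afterwards, a batch can expose only the smallest unexposed index of the block. An epoch contains at most $qL<M$ batches. $\square$

The next lemma shows that every epoch of a clean trial contains many small steps, many steps with $\chi(t)=1$, or a large violation.

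**Lemma 3 (One epoch).** *In every epoch of a clean trial, $z_i(t)\ge0$ and*
$$\sum_{t\in\text{epoch}}\big(\bar s(t)+\chi(t)+5\bar z(t)\big)\ge L/32 .$$

*Proof.* Let the epoch start at $t_0$. Let $\Psi(t,r)=P(t-1)\cdots P(r)$, with $\Psi(t,t)=I$. These matrices are nonnegative, with row and column sums at most $1$. Let $z(t),\beta(t),s(t),w(t)\in\mathbb R^N$ collect the numbers $z_i(t)$, $\beta_i(t)$, $s_i(t)$ and $[x_i(t)]_v$.

The corrections $h_i$ vanish at $j^*$ and at $v$, by Lemmas 1 and 2. Also $z(t_0)=0$. So (1) and (4) give
$$z(t)=\gamma\sum_{r=t_0}^{t-1}\Psi(t,r+1)Q(r)\beta(r)\ge0,$$
$$w(t)=\Psi(t,t_0)w(t_0)+\gamma\sum_{r=t_0}^{t-1}\chi(r)\Psi(t,r+1)Q(r)\beta(r).$$
Put $\omega(t)=\frac1N\mathbf 1^{\mathsf T}\Psi(t,t_0)\mathbf 1$. Since $w(t_0)\le\mathbf 1$,
$$[\bar x(t)]_v\le\omega(t)+\bar z(t).\tag{5}$$

The trial is clean, so $s_i(r)=0$ implies $\gamma\beta_i(r)\ge\gamma K/(4F)=1/(4L)$. That is, $\gamma\beta(r)\ge(\mathbf 1-s(r))/(4L)$. The condition $Q\mathbf 1\ge P\mathbf 1$ and the bound on row sums give
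$$\tfrac1N\mathbf 1^{\mathsf T}\Psi(t,r+1)Q(r)\mathbf 1\ge\tfrac1N\mathbf 1^{\mathsf T}\Psi(t,r)\mathbf 1\ge\omega(t).$$
The bound on column sums gives $\frac1N\mathbf 1^{\mathsf T}\Psi(t,r+1)Q(r)s(r)\le\bar s(r)$. Therefore
$$\bar z(t)\ge\frac1{4L}\sum_{r=t_0}^{t-1}\big(\omega(t)-\bar s(r)\big).\tag{6}$$

If $\bar s$ sums to at least $L/32$ over the epoch, we are done. Otherwise, take any $t$ in the epoch with $t-t_0\ge L/2$. By (6), $\bar z(t)\ge\omega(t)/8-1/128$. By (5), it follows that $[\bar x(t)]_v\le9\bar z(t)+1/16$. Hence either $\chi(t)=1$ or $\bar z(t)>1/48$.

There are $\lfloor L/2\rfloor\ge L/3$ such times. Each contributes at least $5/48$ to the sum, and $5/144>1/32$. $\square$

**Lemma 4 (One trial).** *If a clean trial has $Z\le2^{-10}n$, then $\mathsf{SReg}(T)>NR$.*

*Proof.* Let $u$, $v$ and $F$ belong to this trial, and let $x^\circ=(e_u+e_v)/2$. By Lemma 1(1), $x^\circ\in\mathcal X$. Averaging the regrets of the units gives
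$$\mathsf{SReg}(T)\ge N\sum_{t=1}^Tr(t),\qquad r(t)=\bar g(t)^{\mathsf T}(\bar x(t)-x^\circ).$$
Both $\bar x(t)$ and $x^\circ$ vanish at $f(t)$. So the last term of (4) and all idle steps contribute nothing.

Coordinate $u$ is zero when the trial starts, and it is pushed only by steps of size at most $1/(4F)$. The bound on column sums gives $[\bar x(t)]_u\le n\gamma/(4F)=1/4$ throughout the trial. By Lemma 2 and the definition of $\chi$, during the trial,
$$\frac{r(t)}\gamma=-\frac{|U(t)|}M\bar z(t)+\bar s(t)\Big(\frac12-[\bar x(t)]_u\Big)+\chi(t)\Big(\frac12-[\bar x(t)]_v\Big)\ge\frac{\bar s(t)+\chi(t)}4-\bar z(t).$$
By Lemma 3, the trial contributes at least $\gamma(n/128-3Z)\ge5\cdot2^{-10}F$.

An earlier trial with budget $F'$ has gradients orthogonal to $x^\circ$, so it contributes at least $-\sqrt3F'$. The earlier budgets sum to at most $2^{-10}F$. All later steps are idle. Hence $\sum_tr(t)\ge3\cdot2^{-10}F>R$. $\square$

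### A.3 Proof of the theorem

Consider a run with at most $k$ scales and $\mathsf{SReg}(T)\le NR$.

A step size that spoils a trial with budget $F$ exceeds $1/(4F)$. Every later budget is at least $2^{11}KF$, so a step size that spoils a later trial is below $2^{-11}/(4F)$. These two step sizes cannot share a scale. Hence at most $k$ trials are spoiled, and none is spoiled if $K=1$.

By Lemma 4, every clean trial has $Z>2^{-10}n$. So all $m$ trials are played, and at least $m/2$ are clean. By Lemma 1(2), each clean trial contributes a violation of at least
$$\frac{N(Z-2^{-11}n)}{\sqrt M}\ge2^{-11}N\sqrt{\frac{Kn}{2q}}\ge2^{-11}N\sqrt{\frac{KT}{8mq}} .$$
Summing over the clean trials and using (3),
$$\mathsf{CACV}(T)\ge2^{-14}N\sqrt{mKT/q}\ge2^{-31}N\sqrt{T\Lambda_k(X)/q}.\qquad\square$$

## Appendix B. Proof of Theorem 2

### B.1 Key lemmas

To cover both feedback models, let the $g_i(t)$ in Algorithm 1 be arbitrary vectors such that
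$$\|g_i(t)\|\le\Gamma\qquad\text{and}\qquad(\Gamma+\tau)\sqrt T\le R\le T/3.\tag{7}$$
Until the final step of the proof, $k$ denotes the number of levels after the replacement in the input line.

Suppose that some flags, but not all, equal $1$ at the start of one of the $N$ windows of $B$ steps in a frame. By Assumption 3, another flag becomes $1$ during that window. So all flags agree at the end of the frame, and the units always share the same level.

Let $\beta_t$ be the common step size. Call the set of times at level $l$ *stage $l$*, and let $\Phi_l$ be the sum of $\sum_j\varphi_j(t)$ over this stage. Every stage that has a successor satisfies $\Phi_l\ge H$.

The first lemma is the standard consensus estimate, as in [1, Lemma 2].

**Lemma 5 (Disagreement).** *For every unit $i$,*
$$\sum_{t,j}\|x_i(t)-x_j(t)\|\le\tau\sum_{t,j}\|y_j(t)-x_j(t)\|.$$

*Proof.* Write $x_i(t+1)=\sum_j[A(t)]_{ij}x_j(t)+\epsilon_i(t)$. The weighted average lies in $\mathcal B$ and $\Pi_{\mathcal B}$ is nonexpansive. Hence $\sum_i\|\epsilon_i(t)\|\le\sum_j\|y_j(t)-x_j(t)\|$.

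Let $\psi=1-\zeta/(4N^2)$. By [18, Corollary 1], under Assumptions 3–4, every entry of a product of $r\ge1$ consecutive weight matrices is within $\psi^{r/B-3}$ of $1/N$. This is trivially true for $r=0$ as well. Unrolling the recursion from $x_i(1)=0$ gives
$$\|x_i(t)-x_j(t)\|\le2\sum_{t'<t}\psi^{(t-1-t')/B-3}\sum_{j'}\|\epsilon_{j'}(t')\| .$$
Sum over $t$ and $j$. Since $\psi\ge3/4$ and $1-\psi^{1/B}\ge(1-\psi)/B$, we have $2N\psi^{-3}/(1-\psi^{1/B})\le\tau$. $\square$

**Lemma 6 (Basic inequalities).** *Assume (7), and let $x\in\mathcal X$. For every unit $i$,*
$$\sum_{t,j}\Big[g_j(t)^{\mathsf T}(x_j(t)-x)+\|x_i(t)-x_j(t)\|\Big]\le3NR.\tag{8}$$
*Moreover, $\Phi_l\le48N^2\rho$ for $l<k$, and*
$$\Phi_k\le12N+4b_k\sum_{t\in\text{stage }k}\sum_jg_j(t)^{\mathsf T}(x-x_j(t)).\tag{9}$$

*Proof.* Write $y_j(t)=x_j(t)-\beta_tg_j(t)-h$, where $h$ is the constraint term in step 2. The Cauchy–Schwarz inequality gives $\|h\|\le\frac12\sqrt{\varphi_j(t)}$. Convexity and $c_s(x)\le0$ give $h^{\mathsf T}(x_j(t)-x)\ge\varphi_j(t)/2$.

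Let $\Delta(t)=\sum_j\|x_j(t)-x\|^2$, which is at most $4N$. Doubly stochastic averaging and projection do not increase the sum of squared distances to $x$. Expanding $\|y_j(t)-x\|^2$ therefore yields
$$\Delta(t+1)\le\Delta(t)-2\beta_t\sum_jg_j(t)^{\mathsf T}(x_j(t)-x)+2N\beta_t^2\Gamma^2-\frac12\sum_j\varphi_j(t).\tag{10}$$
By the inequality of arithmetic and geometric means,
$$\tau\|y_j(t)-x_j(t)\|\le\tau\beta_t\Gamma+\frac{\tau^2\beta_t}2+\frac{\varphi_j(t)}{8\beta_t}.$$

Divide (10) by $2\beta_t$, telescope within each stage, and add the bound of Lemma 5. Since $\beta_t\le1/R$, the left side of (8) is at most
$$\sum_{l\text{ visited}}\Big(\frac{2N}{b_l}-\frac{\Phi_l}{8b_l}\Big)+\frac{NT(\Gamma+\tau)^2}R .$$
If stage $l$ has a successor, then $\Phi_l/(8b_l)\ge2N\rho/b_l=2N/b_{l+1}$. So each stage pays for the next, and the sum over $l$ is at most $2N/b_1=2NR$. The last term is at most $NR$ by (7). This proves (8).

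Next, sum (10) over an interval $I$ contained in stage $l$. Since $b_l\Gamma\le T^{-1/2}$,
$$\sum_{t\in I}\sum_j\varphi_j(t)\le8N+\frac{4N|I|}T+4b_l\sum_{t\in I}\sum_jg_j(t)^{\mathsf T}(x-x_j(t)).\tag{11}$$
Taking $I$ to be stage $k$ gives (9).

Now let $l<k$. The right side of (11) is at most $8N+12N|I|/\sqrt T$. A frame has length $NB\le\tau\le\sqrt T$, so the last two frames of stage $l$ contribute at most $32N$ to $\Phi_l$. If there are earlier frames, all counters were below $H$ at the start of the second-to-last frame. Those earlier frames therefore contribute at most $NH$. Hence $\Phi_l\le16N^2\rho+32N\le48N^2\rho$. $\square$

### B.2 Proof of the theorem

Condition (7) holds with $\Gamma=1$. By Assumption 2,
$$\ell_{j,t}(x_i(t))-\ell_{j,t}(x)\le\|x_i(t)-x_j(t)\|+g_j(t)^{\mathsf T}(x_j(t)-x).$$
So (8) gives the regret bound.

Since $b_kT=\rho$, inequality (9) gives $\Phi_k\le12N+8N\rho\le20N\rho$. By the Cauchy–Schwarz inequality,
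$$\mathsf{CACV}(T)\le p\sum_{t,j}\sqrt{\varphi_j(t)}\le p\sqrt{NT\sum_l\Phi_l}\le pN^{3/2}\sqrt{48\,T\,k\rho}.\tag{12}$$

Let $k_0$ be the input value of $k$, and let $X=T/R\ge3$. If $k_0\le\ln X$, then $k=k_0$ and $\rho\ge e$, so $k\rho\le2\Lambda_{k_0}(X)$. Otherwise $k=\lceil\ln X\rceil$ and $\rho\le e$, so $k\rho\le2e\ln X\le6\Lambda_{k_0}(X)$. The violation bound follows, since $\sqrt{48\cdot6}<17$.

For the last assertion, let the units record their counters at the start of each frame and flood these $N$ labeled values during it. They increase the level at the end of the frame if $l<k$ and the values sum to at least $H$. Then $H$ replaces $NH$ in the proof of Lemma 6, so $\Phi_l\le48N\rho$. The rest is unchanged. $\square$

## Appendix C. Proof of Theorem 3

### C.1 The construction

All units hold the same decision $x(t)$. Set $X=T/R\le\sqrt T$ and
$$n=\lfloor T/2\rfloor\ge T/3,\qquad K=\frac{X^{1/k}}{96}\ge128,\qquad\eta=\frac K{16n},\qquad\theta=\sqrt{\eta/8}.$$
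Then $\eta\sqrt n\le\sqrt3/1536<1/800$, and hence $\theta<1/80$.

For $j=0,\dots,k$, let $F_j=16R(2K)^j$. These numbers lie in $[16R,n]$. Consider the $k+1$ open intervals $\big(\frac1{16F_j},\frac K{16F_j}\big)$. Points in different intervals have ratio greater than $2$, so a scale meets at most one interval. Choose $F=F_j$ whose interval meets none of the $k$ preset scales, and put $\gamma=F/n\le1$.

The constraint is
$$c(x)=\max\Big\{0,\ \tfrac12\big(|[x]_2|+\theta([x]_1+\tfrac12)\big),\ \|x\|-1\Big\}.$$
On $\mathcal B$, select the subgradient $0$ where $c=0$. Elsewhere on $\mathcal B$, select $\frac12(\theta,\pm1,0)$, with the sign of $[x]_2$ and with $+$ when $[x]_2=0$. The point $x^\circ=(-\frac12,0,\frac12)$ is feasible. With $\nu(t)=2c(x(t))/\theta$, we have
$$\nu(t)\ge\big[[x(t)]_1+\tfrac12\big]_+\qquad\text{and}\qquad|[x(t)]_2|\le\theta\big(\nu(t)+\tfrac12\big).\tag{13}$$

The losses are zero before the last $n$ steps. During these steps, call unit $i$ *slow* if $\beta_i(t)\le1/(16F)$. Otherwise $\beta_i(t)\ge K/(16F)$, by the choice of $F$. The adversary plays $\ell_{i,t}(x)=g_i(t)^{\mathsf T}(x-x(t))$, where
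$$g_i(t)=\begin{cases}-\gamma e_3&\text{if }i\text{ is slow},\\-(\eta/\beta_i(t))\,e_1&\text{otherwise}.\end{cases}$$
In both cases $\|g_i(t)\|\le\gamma$ and $\beta_i(t)\|g_i(t)\|\le\eta$. Assumption 5 holds with $C=3$.

The estimator equals $3\,(g_i(t)^{\mathsf T}u_i(t))\,u_i(t)$ for every $\varepsilon$. It is unbiased and has norm at most $3\|g_i(t)\|$. We use only these two properties, which exact gradients also have.

Let $\xi(t)=-\frac1N\sum_i\beta_i(t)\tilde g_i(t)$, and let $\sigma(t)$ be the fraction of slow units. Write $\mathbb E_t$ for the expectation conditional on everything before the draws $u_i(t)$. Then
$$\|\xi(t)\|\le3\eta,\qquad\mathbb E_t[\xi(t)]_1=\eta(1-\sigma(t)),\qquad0\le\mathbb E_t[\xi(t)]_3\le\frac1{16n}.$$
For some $\kappa_t\in(0,1]$ and $\mu_t\in\mathbb R$, the update (2) reads
$$x(t+1)=\kappa_t\big(x(t)+\xi(t)\big)-\mu_t(\theta,\pm1,0).\tag{14}$$
Let $\Sigma=\mathbb E\sum_t\sigma(t)$ and $V=\mathbb E\sum_t\nu(t)$, with both sums over the last $n$ steps.

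### C.2 Key lemma

**Lemma 7.** *We have $\Sigma+25V\ge n/2$. Also, $\mathbb E\big[[x(t)]_3\big]_+\le1/8$ for all $t\le T$.*

*Proof.* The second coordinate of (14) gives $|\mu_t|\le|[x(t+1)]_2|+|[x(t)]_2|+3\eta$. By (13),
$$\theta|\mu_t|\le\theta^2\big(\nu(t)+\nu(t+1)+1\big)+3\eta\theta\le\frac\eta8\big(\nu(t)+\nu(t+1)\big)+\frac\eta4 .$$

Let $\phi(t)=\min\{[x(t)]_1,0\}\in[-1,0]$. The first coordinate of (14) gives
$$\phi(t+1)\ge\min\{[x(t)]_1+[\xi(t)]_1,0\}-\theta|\mu_t| .$$
If $[x(t)]_1\le-1/4$, the minimum equals $\phi(t)+[\xi(t)]_1$. Otherwise $\nu(t)\ge1/4$, and the minimum is at least $\phi(t)+[\xi(t)]_1-6\eta$. In both cases,
$$\phi(t+1)-\phi(t)\ge[\xi(t)]_1-24\eta\,\nu(t)-\frac\eta8\big(\nu(t)+\nu(t+1)\big)-\frac\eta4 .$$
Sum over the first $n-1$ of the last $n$ steps and take expectations. This gives
$$1\ge\eta\big(\tfrac34(n-1)-\Sigma-25V\big).$$
The first claim follows, since $1/\eta\le n/8$ and $n\ge6$.

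The third coordinate is zero until the last $n$ steps begin. By (14), its positive part $Y(t)$ satisfies $Y(t+1)\le\big[Y(t)+[\xi(t)]_3\big]_+$. So $Y(t)$ is at most the largest sum of consecutive terms $[\xi(r)]_3$, counting the empty sum.

The conditional means of these terms are nonnegative and total at most $1/16$. The centered terms have partial sums $W_r$ that form a martingale with second moment at most $9\eta^2n$. By Doob's inequality,
$$\mathbb E\,Y(t)\le\frac1{16}+2\,\mathbb E\max_r|W_r|\le\frac1{16}+12\eta\sqrt n\le\frac18.\qquad\square$$

### C.3 Proof of the theorem

By (13), each of the last $n$ steps satisfies
$$\bar g(t)^{\mathsf T}(x(t)-x^\circ)\ge\gamma\Big(\frac{\sigma(t)}2-\big[[x(t)]_3\big]_+-\nu(t)\Big).$$
By Lemma 7,
$$\frac{\mathsf{E\text{-}SReg}(T)}N\ge\gamma\Big(\frac\Sigma2-\frac n8-V\Big)\ge\gamma\Big(\frac n8-14V\Big).$$
If $V\le n/256$, the right side exceeds $F/16\ge R$. Otherwise,
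$$\mathsf{E\text{-}CACV}(T)\ge\frac{N\theta V}2\ge\frac N{512}\sqrt{\frac{Kn}{128}}\ge2^{-17}N\sqrt{TX^{1/k}}.\qquad\square$$

## Appendix D. Proof of Theorem 4

Let $\hat\ell_{j,t}(x)$ be the average of $\ell_{j,t}$ over the ball of radius $\varepsilon$ around $x$. On $\mathcal B$, this function is convex, $1$-Lipschitz and within $\varepsilon$ of $\ell_{j,t}$. The one-point identity of [17] states that
$$\mathbb E_t\,\tilde g_j(t)=\nabla\hat\ell_{j,t}(x_j(t)).$$
Also $\|\tilde g_j(t)\|\le\Gamma:=CdT/R$. The hypothesis on $R$ gives $\Gamma\sqrt T\le R/2$ and $\tau\sqrt T\le R/2$. So (7) holds, and Lemma 6 applies to every run.

Fix $x\in\mathcal X$. Then
$$\ell_{j,t}(x_i(t))-\ell_{j,t}(x)\le\|x_i(t)-x_j(t)\|+\mathbb E_t\big[\tilde g_j(t)^{\mathsf T}(x_j(t)-x)\big]+2\varepsilon .$$
Summing, taking expectations and using (8) gives $\mathsf{E\text{-}SReg}(T)\le3NR+2\varepsilon NT=5NR$.

Whether time $t$ belongs to the last stage is determined before the vectors $u_j(t)$ are drawn. Taking expectations in (9) therefore gives $\mathbb E\,\Phi_k\le12N+8Nb_kT\le20N\rho$. The bounds on $\Phi_l$ for $l<k$ hold on every run. By Jensen's inequality, the final bound in (12) holds for $\mathsf{E\text{-}CACV}(T)$. The proof ends as in Appendix B.2. $\square$
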